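\documentclass[a4paper]{article}

\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{tikz}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ii}{\mathrm{i}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}

\title{A note on the shape of the set of models\\ in social abstract argumentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the simple product semantics, a social argumentation framework can have several models. We ask which sets of models are possible when every argument has a single positive vote. We determine all models of rings of reciprocal attacks: for $\epsilon=0.1$, the ring of seven arguments has a whole closed curve of them. For arbitrary attack graphs and any fixed rational $\epsilon>0$, we show that the joint values of $k$ attacked arguments can form exactly the nonempty compact subsets of $(0,\frac{1}{1+\epsilon})^k$ that are semialgebraic over $\Q$, and that deciding uniqueness of the model is $\forall\R$-complete.
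\end{abstract}

\section{Introduction}

A debate platform that scores arguments by solving equations has to decide what to display when the equations have several solutions. Listing them all is an obvious answer, but it presumes that there is a finite list. This note examines that presumption for the social abstract argumentation of Leite and Martins \cite{LM11}.

A \emph{framework} consists of a finite set $\mathcal A$ of arguments, an attack relation $\mathcal R\subseteq\mathcal A\times\mathcal A$, and numbers $(v^+,v^-)$ of votes for and against each argument. The \emph{simple product semantics} has a parameter $\epsilon>0$ and gives each argument the support $\tau(a)=v^+/(v^++v^-+\epsilon)$. Its \emph{social models}, or simply models, are the maps $M:\mathcal A\to[0,1]$ such that
\begin{equation}\label{eq:model}
M(a)=\tau(a)\prod_{(b,a)\in\mathcal R}\bigl(1-M(b)\bigr)\qquad\text{for all }a\in\mathcal A .
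\end{equation}
Each model ranks the arguments by their values. We call a framework \emph{plain} if no argument attacks itself and every argument has votes $(1,0)$. All supports then equal
\[
\tau=\frac1{1+\epsilon},
\]
as in \cite{BDKM16}. In a model of a plain framework, unattacked arguments have value $\tau$ and attacked arguments have values in $\Omega=(0,\tau)$.

A model always exists, and it is unique if each support times the corresponding number of attackers is below $1$ \cite[Theorems 12 and 13]{LM11}. If all supports were $1$, as in Gabbay's equational approach \cite{Gab12}, two arguments attacking each other would have a segment of models. A positive $\epsilon$ shrinks this segment to a point, and it was conjectured to guarantee uniqueness in general. Amgoud et al.\ \cite{ABC17} refuted the conjecture with a plain ring of four arguments, which has three models for $\epsilon=0.1$. The later work known to us gives sufficient conditions for uniqueness or convergence of this and related semantics \cite{Pot19,AGL26}. It does not say whether the number of models is finite, or \emph{which sets of models can occur}. For extension-based semantics the latter is the realizability problem of \cite{DDLW15}.

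We answer both questions. Section~\ref{sec:ring} finds all models of the ring of \cite{ABC17}, for every length and every $\epsilon$. For $\epsilon=0.1$, there are infinitely many exactly when the length is $7$, $9$, $11$ or at least $13$. Section~\ref{sec:univ} characterizes the sets of values that plain frameworks can produce, for every rational $\epsilon>0$. Section~\ref{sec:complexity} deduces the complexity of testing uniqueness, and Section~\ref{sec:discussion} discusses what this means for attempts to repair the semantics.

Several ideas come from elsewhere. The ring equations turn out to be the Lyness recurrence. Its invariant cubic curves, and the fact that some of them consist entirely of periodic points, are well known \cite{Zee96,BC98,Dui10,GMX10}, as is the use of theta functions to solve such recurrences \cite{Hon07}. We claim no novelty for these dynamics, but we prove what we need, because social models are negative solutions whereas \cite{BC98} concerns positive ones. Our characterization parallels universality theorems for Nash equilibria \cite{Dat03,Lev16,VV16}. There the payoffs can be chosen freely, while here only the attack graph can be chosen. The use of a positivity certificate to simulate rational functions exactly follows Mossel and Peres \cite{MP05}.

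\section{Seven arguments can have infinitely many models}
\label{sec:ring}

For $n\ge3$, let $C_n$ be the plain framework with arguments $a_k$, $k\in\Z/n\Z$, in which $a_k$ and $a_{k+1}$ attack each other. Let $z_*$ be the positive root of $z^2+z=\tau$. If $\epsilon<1/3$, that is, $\tau>3/4$, then $\frac12<z_*<\frac{\sqrt5-1}{2}$, and we define $\rho_*\in(\frac25,\frac12)$ by
\[
\cos 2\pi\rho_*=-\frac1{2z_*}.
\]

\begin{theorem}\label{thm:ring}
If $\epsilon\ge1/3$, the only model of $C_n$ is the constant model, with value $1-z_*/\tau$. If $0<\epsilon<1/3$, the set of models of $C_n$ is the disjoint union of
\begin{itemize}
\item the constant model;
\item two models that alternate between two values, if $n$ is even;
\item one simple closed curve for each integer $m$ with $\rho_*n<m<n/2$.
\end{itemize}
\end{theorem}

To prove this, put $z_k=\tau(1-M(a_k))$. Equation~\eqref{eq:model} becomes
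\begin{equation}\label{eq:lyness}
z_{k-1}z_{k+1}=\tau-z_k ,
\end{equation}
which is the Lyness recurrence for the sequence $(-z_k)$. A positive solution $(z_k)_{k\in\Z}$ automatically has $z_k<\tau$. Hence the models of $C_n$ correspond exactly to the positive $n$-periodic solutions.

Write $\delta=1-\tau$ and
\begin{equation}\label{eq:H}
H(z,w)=\frac{(1-z)(1-w)(z+w-\tau)}{zw}
=\delta+\frac{(z+w-1)\bigl((1-z)(1-w)-\delta\bigr)}{zw}.
\end{equation}
Along a positive solution we have $z_k+z_{k+1}-\tau=z_{k+1}(1-z_{k-1})$, and so
\begin{equation}\label{eq:inv}
H(z_k,z_{k+1})=\frac{(1-z_{k-1})(1-z_k)(1-z_{k+1})}{z_k}=H(z_{k-1},z_k).
\end{equation}
We call this constant the \emph{level} of the solution. The constant solution $z_*$ has level $h_*=(1-z_*)^3/z_*$. We shall also use the form
\begin{equation}\label{eq:quad}
H(z,w)=\frac{1-z}{z}\Bigl(1+\tau-z-w-\frac{\tau-z}{w}\Bigr).
\end{equation}

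\begin{lemma}\label{lem:levels}
Suppose that \eqref{eq:lyness} has a positive, periodic, nonconstant solution. Then $\tau>3/4$, and either the solution alternates between the two roots of $z(1-z)=\delta$, or its level lies in $(\delta,h_*)$.
\end{lemma}

\begin{proof}
Let $\mu<\nu$ be the least and greatest terms. By \eqref{eq:lyness}, $\tau-\nu\ge\mu^2$ and $\tau-\mu\le\nu^2$. Subtracting gives $\nu-\mu\le\nu^2-\mu^2$, so $\mu+\nu\ge1$ and
\[
\tau\ge\nu+\mu^2\ge1-\mu+\mu^2\ge\tfrac34 .
\]
Equality throughout would force $\mu=\nu=\frac12$. Hence $\tau>3/4$.

Put $d_k=z_k+z_{k+1}-1$. The two neighbours of a least term have product $\tau-\mu\ge(1-\mu)^2$, so some $d_k$ is nonnegative. The recurrence gives
\begin{equation}\label{eq:d}
d_{k-1}z_{k+1}=(1-z_k)(1-z_{k+1})-\delta=d_{k+1}z_k .
\end{equation}
Thus the sign of $d_k$ (negative, zero or positive) depends only on the parity of $k$. Over two periods, the $d_k$ of even index and those of odd index have the same sum. Therefore the $d_k$ are all zero or all positive. If they are zero, then $z_{k+1}=1-z_k$, and \eqref{eq:d} gives $z_k(1-z_k)=\delta$.

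If they are positive, then by \eqref{eq:d} the point $(z_0,z_1)$ lies in
\[
D=\{(z,w)\in(0,1)^2:\ z+w>1,\ (1-z)(1-w)>\delta\}.
\]
The closure of $D$ is a compact subset of $(0,1)^2$. By \eqref{eq:H}, $H>\delta$ on $D$ and $H=\delta$ on its boundary. By \eqref{eq:quad} and symmetry, a critical point of $H$ in $D$ satisfies $w^2=\tau-z$ and $z^2=\tau-w$. Then $(z-w)(z+w-1)=0$, so $z=w=z_*$. This is therefore the only point where $H$ attains its maximum on $D$. As the solution is not constant, its level lies in $(\delta,h_*)$.
\end{proof}

We now solve the recurrence on these levels. For $t>0$, put $c_j=\cosh 2\pi jt$ and
\[
\theta(v)=\sin(\pi v)\prod_{j\ge1}\Bigl(1-\frac{\cos2\pi v}{c_j}\Bigr).
\]
Up to a positive factor, this is Jacobi's first theta function. We use the following standard facts \cite[Chapter 21]{WW27}. The function $\theta$ is entire and odd, its zeros are simple and form the lattice $\Lambda=\Z+\ii t\Z$, and
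\[
\theta(v+1)=-\theta(v),\qquad \theta(v+\ii t)=-e^{\pi t-2\pi\ii v}\,\theta(v).
\]
For real $s$, the number $\theta(s)$ has the sign of $\sin\pi s$, and $\theta(s+\ii t/2)$ is a positive multiple of $\ii e^{-\ii\pi s}$.

Let $\rho\in(\frac25,\frac12)$. Abbreviate $\theta_k=\theta(k\rho)$ and $[k]=\theta(v+k\rho)$. Then $\theta_1,\theta_2,\theta_5>0$ and $\theta_3,\theta_4<0$. Define
\[
\gamma=-\frac{\theta_2}{\theta_4},\qquad
\gamma'=\frac{\theta_2\theta_3}{\theta_1\theta_4},\qquad
Z(v)=\gamma\,\frac{[2][-3]}{[0][-1]},\qquad
\Delta(\rho,t)=\frac{\theta_2^2\theta_5}{\theta_1\theta_4^2},\qquad
h(\rho,t)=\frac{\gamma'^3}{\gamma}.
\]

\begin{lemma}\label{lem:theta}
If $\Delta(\rho,t)=\delta$, then the positive solutions of \eqref{eq:lyness} with level $h(\rho,t)$ are exactly the sequences
\[
z_k=Z(s+\ii t/2+k\rho),\qquad s\in\R/\Z .
\]
Different values of $s$ give different pairs $(z_0,z_1)$.
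\end{lemma}

\begin{proof}
The function $Z$ is $\Lambda$-periodic. Modulo $\Lambda$ it has two simple poles, at $0$ and $\rho$, and it satisfies $Z(\rho-v)=Z(v)$. Hence $Z(v)=Z(v')$ holds exactly when $v'\equiv v$ or $v+v'\equiv\rho$. Since $2\rho\notin\Lambda$, the map $\Phi(v)=(Z(v),Z(v+\rho))$ is injective on $\mathbb C/\Lambda$. This proves the last claim.

Substitution gives $Z(-\rho)=Z(2\rho)=1$ and $Z(3\rho)=0$. Comparing zeros, poles and the value at $3\rho$, we obtain
\begin{equation}\label{eq:oneminus}
1-Z(v)=\gamma'\,\frac{[1][-2]}{[0][-1]}.
\end{equation}
Next,
\[
Z(v-\rho)Z(v+\rho)+Z(v)=\gamma\,\frac{\gamma[3][-4]+[2][-3]}{[0][-1]}.
\]
At $v=0$ the numerator is $-\theta_3(\gamma\theta_4+\theta_2)=0$. So this elliptic function has at most one simple pole, and is constant. Its value at $4\rho$ is $Z(4\rho)$, which by \eqref{eq:oneminus} equals $1-\Delta(\rho,t)=\tau$. The stated sequences therefore satisfy \eqref{eq:lyness}. They are positive, because $\gamma>0$ and the phases of the four theta factors cancel on the line $\operatorname{Im}v=t/2$. Inserting \eqref{eq:oneminus} into \eqref{eq:inv} shows that $H(\Phi(v))=\gamma'^3/\gamma$ identically.

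Conversely, let $(z_k)$ be a positive solution with this level, and choose $v\in\mathbb C$ with $Z(v)=z_0$. The values $Z(v\pm\rho)$ are finite, since otherwise $Z(v)\in\{1,\infty\}$. By \eqref{eq:quad}, $H(z_0,w)=h(\rho,t)$ is a quadratic equation in $w$ whose roots have product $\tau-z_0\ne0$. One root is $Z(v+\rho)$, so the other is $Z(v-\rho)$. Replacing $v$ by $\rho-v$ exchanges them, so we may assume $\Phi(v)=(z_0,z_1)$. By induction, $z_k=Z(v+k\rho)$ for all $k\in\Z$.

As $\Phi(v)$ is real, $\Phi(\bar v)=\Phi(v)$, and hence $\bar v\equiv v$. We may thus take $\operatorname{Im}v\in\{0,t/2\}$. Suppose that $v$ is real. The points $v-2j\rho$ advance modulo $1$ in steps of $1-2\rho$, so one of them lies in $[0,1-2\rho]$. The endpoints of this interval are a pole and a zero of $Z$. In its interior, $[0]$, $[2]$ and $[-3]$ are positive and $[-1]$ is negative, so $Z<0$. This contradicts the positivity of $(z_k)$. Hence $\operatorname{Im}v=t/2$.
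\end{proof}

\begin{lemma}\label{lem:range}
Let $\tau>3/4$. For each $\rho\in(\rho_*,\frac12)$ there is exactly one $t(\rho)>0$ with $\Delta(\rho,t(\rho))=\delta$. The function $h(\rho)=h(\rho,t(\rho))$ takes every value in $(\delta,h_*)$.
\end{lemma}

\begin{proof}
Put $\beta=\pi(\frac12-\rho)\in(0,\frac{\pi}{10})$ and $\zeta=1/(2\cos2\beta)$. Using $\cos5\beta/\cos\beta=4\cos^22\beta-2\cos2\beta-1$, the product defining $\theta$ gives
\begin{align}
\Delta(\rho,t)&=(1-\zeta-\zeta^2)\prod_{j\ge1}\frac{c_j+\cos10\beta}{c_j+\cos2\beta}\left(\frac{c_j-\cos4\beta}{c_j-\cos8\beta}\right)^2,\label{eq:prod1}\\
\frac{h(\rho,t)}{\Delta(\rho,t)}=-\frac{\theta_3^3}{\theta_1^2\theta_5}&=\frac{\cos^33\beta}{\cos^2\beta\,\cos5\beta}\prod_{j\ge1}\frac{(c_j+\cos6\beta)^3}{(c_j+\cos2\beta)^2(c_j+\cos10\beta)}.\label{eq:prod2}
\end{align}
Since $10\beta<\pi$, both fractions in \eqref{eq:prod1} lie in $(0,1)$ and increase strictly with $c_j\ge1$. So, as $t$ runs from $0$ to $\infty$, $\Delta(\rho,t)$ increases strictly from $0$ to $1-\zeta-\zeta^2$. This limit exceeds $\delta$ exactly when $\zeta<z_*$, that is, when $\rho>\rho_*$. Thus $t(\rho)$ exists and is unique. It is continuous, because $\Delta$ is continuous and strictly increasing in $t$. It remains to find the limits of $h(\rho)$ at the two ends.

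\begin{itemize}
\item Let $\rho\downarrow\rho_*$. Since $\Delta(\rho_*,T)<\delta$ for every $T$, we have $t(\rho)\to\infty$. Then $\gamma\to z_*$, and $\gamma'\to1-z_*$ because $\zeta\cos3\beta/\cos\beta=1-\zeta$. Hence $h(\rho)\to h_*$.

\item Let $\rho\uparrow\frac12$, so that $\beta\to0$, and write $t=t(\rho)$. For every $j$ with $2\pi jt\le\beta$,
\[
\frac{c_j-\cos4\beta}{c_j-\cos8\beta}\le\frac{\cosh\beta-\cos4\beta}{\cosh\beta-\cos8\beta}\longrightarrow\frac{17}{65}.
\]
The product in \eqref{eq:prod1} is at least $\delta$, so the number of such $j$ stays bounded. Hence $1/t=O(1/\beta)$ and $\sum_j1/c_j\le1/(\pi t)=O(1/\beta)$. The $j$th factor in \eqref{eq:prod2} is $1+O(\beta^2/c_j)$, uniformly in $j$. Therefore $h(\rho)\to\delta$.
\end{itemize}
The intermediate value theorem finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ring}]
The only positive constant solution is $z_*$, so Lemma~\ref{lem:levels} settles the case $\tau\le3/4$. Let $\tau>3/4$. The equation $z(1-z)=\delta$ has two distinct roots in $(0,1)$. Alternating them gives two solutions of \eqref{eq:lyness}, which are $n$-periodic exactly when $n$ is even.

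For $\rho\in(\rho_*,\frac12)$, let $\Gamma_\rho$ be the set of positive solutions with level $h(\rho)$. By Lemma~\ref{lem:theta}, it is a circle on which the shift $k\mapsto k+1$ acts as the rotation by $\rho$. Its members are thus neither constant nor alternating, and they are $n$-periodic exactly when $n\rho\in\Z$. By Lemmas~\ref{lem:levels} and~\ref{lem:range}, every remaining model lies on some $\Gamma_\rho$.

Finally, if $\Gamma_\rho$ and $\Gamma_{\rho'}$ meet, they have the same level and so coincide. The rotations by $\rho$ and $\rho'$ are then topologically conjugate. This forces $\rho'\equiv\pm\rho\pmod1$, hence $\rho'=\rho$.
\end{proof}

\begin{example}[A curve of models]
Take $\epsilon=0.1$. Then $\rho_*=0.41702\ldots$, which lies between $5/12$ and $3/7$. So $C_3$ and $C_5$ have one model, the rings $C_4,C_6,C_8,C_{10},C_{12}$ have three, and every other ring has infinitely many.

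For $C_7$ (Figure~\ref{fig:ring}) the curve has $\rho=3/7$, so $\theta_{7-k}=\theta_k$ and $\tau=Z(4\rho)=-\theta_1^2\theta_2/\theta_3^3$. By \eqref{eq:prod2}, its level is $\delta/\tau=\epsilon$. In terms of the values $x=M(a_1)$ and $y=M(a_2)$, it is an oval of the cubic
\[
(x+\epsilon)(y+\epsilon)(1-x-y)=\epsilon(1+\epsilon)(1-x)(1-y).
\]
Table~\ref{tab:ring} lists three of its models, which can be checked directly against \eqref{eq:model}.
\end{example}

\begin{figure}[ht]
\centering
\begin{tikzpicture}
\foreach \k in {1,...,7}{
  \node[circle,draw,line width=1pt,inner sep=2pt] (a\k) at ({90-(\k-1)*360/7}:1.7) {$a_{\k}$};
  \node at ({90-(\k-1)*360/7}:2.5) {\footnotesize $(1,0)$};
}
\foreach \x/\y in {1/2,2/3,3/4,4/5,5/6,6/7,7/1}{
  \draw[->] (a\x) to[bend left=18] (a\y);
  \draw[->] (a\y) to[bend left=18] (a\x);
}
\end{tikzpicture}
\caption{\label{fig:ring}The framework $C_7$}
\end{figure}

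\begin{table}[ht]
\small
\[
\begin{array}{ccccccc|c}
a_1&a_2&a_3&a_4&a_5&a_6&a_7&\text{top of the ranking}\\\hline
0.3&0.5820&0.0854&0.7753&0.0676&0.6693&0.2105&a_4\succ a_6\succ a_2\\
0.4&0.4829&0.1147&0.7560&0.0606&0.7267&0.1491&a_4\succ a_6\succ a_2\\
0.5&0.3828&0.1578&0.7188&0.0612&0.7606&0.1088&a_6\succ a_4\succ a_1\\\hline
\end{array}
\]
\caption{\label{tab:ring}Three points on the curve of models of $C_7$, for $\epsilon=0.1$ (rounded values)}
\end{table}

\section{Any nonempty compact semialgebraic set in $\Omega^k$ can occur}
\label{sec:univ}

We now allow arbitrary attack graphs and fix a rational $\epsilon>0$. By \emph{semialgebraic} we mean defined by a finite Boolean combination of polynomial inequalities with rational coefficients.

\begin{theorem}\label{thm:univ}
Let $\epsilon>0$ be rational.
\begin{enumerate}
\item[(a)] A set $S\subseteq\Omega^k$ equals $\{(M(a_1),\dots,M(a_k)): M\text{ is a model}\}$, for some plain framework and some of its arguments $a_1,\dots,a_k$, if and only if $S$ is nonempty, compact and semialgebraic.
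\item[(b)] Every nonempty compact real algebraic set defined over $\Q$ is homeomorphic to the set of all models of some plain framework.
\end{enumerate}
\end{theorem}

Equation~\eqref{eq:model} offers only one constant and no addition, and approximate arithmetic would not give $S$ exactly. The main step is to show that it can nevertheless evaluate rational functions without error.

A \emph{system} has finitely many variables in $[0,1]$, and for each variable $y$ one equation
\[
y=\tau\prod_{y'}(1-y')^{m(y,y')},\qquad m(y,y')\in\{0,1,2,\dots\},\quad m(y,y)\le1 .
\]

\begin{lemma}\label{lem:copies}
For every system there is a plain framework, with one designated argument per variable, whose models correspond bijectively to the solutions of the system by restriction to these arguments. It can be built in time polynomial in the number of variables and the largest exponent.
\end{lemma}

\begin{proof}
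Let $L\ge3$ bound all exponents, and make $L$ copies of each variable. For $y'\ne y$, let the first $m(y,y')$ copies of $y'$ attack all copies of $y$. If $m(y,y)=1$, also arrange the copies of $y$ in a directed cycle. In a model, the values $y_j$ of the copies of $y$ satisfy either $y_j=c$ for all $j$, or $y_{j+1}=c(1-y_j)$ cyclically, with a common $c\in[0,\tau]$. Since $c<1$, they are equal in both cases. The equations of the framework then reduce to those of the system.
\end{proof}

A \emph{gadget} with inputs $x_1,\dots,x_k$ is a system in which the inputs have no equations, and which has exactly one solution for each $x\in[0,1]^k$. Let $\cU_k$ be the set of functions of $x$ that can be written as a product of factors $1-y$, where each $y$ is an input or a variable of some gadget. Repeated factors and the empty product are allowed. Let $\cS_k$ be the set of finite sums of members of $\cU_k$. Placing gadgets side by side shows that $\cU_k$ is closed under products, so $\cS_k$ is closed under sums and products. The constants in $\cS_0$ belong to every $\cS_k$.

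If $P\in\cU_k$, adding a variable with equation $y=\tau P$ or $y=\tau P(1-y)$ shows that $1-\tau P$ and $1/(1+\tau P)$ are in $\cU_k$. In particular, $\cU_k$ contains $1-x_i$ and $1-\tau(1-x_i)=\tau(x_i+\epsilon)$. Moreover,
\begin{equation}\label{eq:sum}
s\in\cS_k\quad\Longrightarrow\quad\frac1{1+\tau s}\in\cU_k .
\end{equation}
This follows by induction on the number of summands: if $P$ and $R=1/(1+\tau s)$ are in $\cU_k$, then so is
\[
R\cdot\frac1{1+\tau PR}=\frac1{1+\tau(s+P)}.
\]

Finally, suppose that $P_1,\dots,P_k\in\cU_k$ are strictly positive on $[0,1]^k$. The products representing them then contain no factor $1-x_i$. So we can \emph{close the loop} by adding the equations $x_i=\tau P_i$ to their gadgets. The result is a system whose solutions correspond bijectively to the fixed points of $(\tau P_1,\dots,\tau P_k)$. If there is only one fixed point, it is a gadget without inputs.

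\begin{lemma}\label{lem:rationals}
Every positive rational number belongs to $\cS_0$.
\end{lemma}

\begin{proof}
Write $\tau=p/q$ in lowest terms. Taking $s=qm$ in \eqref{eq:sum} gives $1/(1+pm)\in\cU_0$ for all integers $m\ge0$. Every positive integer prime to $p$ divides some $1+pm$. Hence $\cS_0$ contains all positive rationals with denominator prime to $p$. It remains to obtain $1/p$ when $p\ge2$.

The number $d=q^3(p^3-1)/(pq(q-p)+1)$ has denominator prime to $p$, so $s(x)=d\tau(x+\epsilon)$ belongs to $\cS_1$. Using \eqref{eq:sum}, close the loop
\[
x=\frac{\tau}{1+\tau s(x)} .
\]
At $x_0=1/(p^2q)$ we have $\tau s(x_0)=p^3-1$, so $x_0$ is a solution. It is the only one, since the right side is decreasing. Thus $1-x_0=(p^2q-1)/(p^2q)\in\cU_0$. Multiplying by $pq/(p^2q-1)\in\cS_0$ gives $1/p\in\cS_0$.
\end{proof}

Let $I=[-\epsilon,1]$, and let $\K$ be the field of real algebraic numbers. A \emph{gate} is a quotient of two polynomials over $\K$, with denominator positive on $I^k$, that maps $I^k$ into $\Omega$.

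\begin{proposition}\label{prop:gates}
If $F$ is a gate in $k$ variables, then $F/\tau\in\cU_k$. Consequently, for any gates $F_1,\dots,F_k$ in $k$ variables, there is a plain framework for which $M\mapsto(M(a_1),\dots,M(a_k))$ is a homeomorphism from the set of models onto the set of fixed points of $(F_1,\dots,F_k)$ in $I^k$.
\end{proposition}

\begin{proof}
Let $K\subseteq\K$ be a field whose positive elements lie in $\cS_0$. We first treat gates with coefficients in $K$.

Let $g$ be a polynomial over $K$ that is positive on $I^k$. For large $N$, expand it in the Bernstein basis of $I^k$, whose members are positive rational multiples of
\[
\prod_{i=1}^k(x_i+\epsilon)^{r_i}(1-x_i)^{N-r_i},\qquad 0\le r_i\le N .
\]
The coefficients lie in $K$, and they differ by $O(1/N)$ from the values of $g$ on the regular grid in $I^k$. Indeed, after rescaling $I$ to $[0,1]$, the $r$th coefficient of a monomial $u^j$ is $\binom rj/\binom Nj=(r/N)^j+O(1/N)$. So all coefficients are positive for large $N$, and $g\in\cS_k$.

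Choose an integer $L$ with $Lg>1$ on $I^k$. The polynomial $s=(Lg-1)/\tau$ is also in $\cS_k$, and \eqref{eq:sum} gives $1/(Lg)\in\cU_k$. Hence $1/g\in\cS_k$, and $\cS_k$ contains all quotients of polynomials over $K$ that are positive on $I^k$. For a gate $F$ over $K$, the function $s=1/F-1/\tau$ is such a quotient. Therefore $F/\tau=1/(1+\tau s)\in\cU_k$.

By Lemma~\ref{lem:rationals}, all this applies to $K=\Q$. To apply it to $K=\K$, we must show that every positive $\alpha\in\K$ lies in $\cS_0$. Choose a large integer $L$ and a rational $r$ such that $\xi=L\alpha+r$ lies in $\Omega$ and its minimal polynomial $f$ has no other root in $I$. Then $(x-\xi)/f(x)$ extends to a continuous function without zeros on $I$. Let $g\in\Q[x]$ be a sufficiently close uniform approximation to it. Then $g$ has no zeros on $I$, and $x-f(x)g(x)$ stays close enough to $\xi$ to be a gate over $\Q$. Its only fixed point in $I$ is $\xi$. Closing the loop gives a gadget without inputs in which one variable has value $\xi$.

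For a large integer $\lambda$, the polynomial $(x-r)/L+\lambda f(x)^2$ is positive on $I$, so it belongs to $\cS_1$. Using the variable of value $\xi$ as its input shows that $\alpha\in\cS_0$. This proves the first statement.

For the second, close the loop with $P_i=F_i/\tau$ and apply Lemma~\ref{lem:copies}. The resulting map is a continuous bijection from a compact set, hence a homeomorphism.
\end{proof}

To prescribe the fixed points, we pull all unwanted points towards a single point.

\begin{lemma}\label{lem:pull}
Let $Q\ge0$ be a polynomial on $\R^N$ whose zeros all lie in $\Omega^N$, and let $o\in\Omega^N$. There is an integer $\lambda\ge1$ such that
\[
\frac{x+wo}{1+w}\in\Omega^N\qquad\text{whenever }x\in I^N\text{ and }w\ge\lambda Q(x).
\]
This point equals $x$ exactly when $w=0$ or $x=o$.
\end{lemma}

\begin{proof}
For $x\in\Omega^N$ the inclusion holds by convexity. On the compact set $I^N\setminus\Omega^N$ the polynomial $Q$ has a positive minimum, so there the point tends to $o$ uniformly as $\lambda\to\infty$. The point equals $x$ exactly when $w(x-o)=0$.
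\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
The set of models is nonempty by Brouwer's theorem, and it is compact and semialgebraic. Its projections have the same properties, by the Tarski--Seidenberg theorem. This proves necessity in (a).

Now let $V\subseteq\Omega^N$ be the nonempty zero set of a polynomial $Q\ge0$ over $\K$. Since $\K$ is real closed, Tarski's transfer principle provides a point $o\in V\cap\K^N$. By Lemma~\ref{lem:pull}, the coordinates of
\[
F(x)=\frac{x+\lambda Q(x)\,o}{1+\lambda Q(x)}
\]
are gates, and the set of fixed points of $F$ is exactly $V$. By Proposition~\ref{prop:gates}, some plain framework has its models mapped homeomorphically onto $V$ by the values of $N$ arguments. This proves (b), because a compact algebraic set can be moved into $\Omega^N$ by an invertible rational affine map.

For sufficiency in (a), we use the finiteness theorem \cite[Theorem 2.7.2]{BCR98}: over a real closed field, a closed semialgebraic set is a finite union of sets defined by finitely many non-strict polynomial inequalities. Applying it over $\K$ and transferring to $\R$, we write
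\[
S=\bigcup_{r=1}^{R}\{x\in\R^k:\ g_{r1}(x)\ge0,\dots,g_{rJ}(x)\ge0\},\qquad g_{rj}\in\K[x].
\]
The zero set $V$ of
\[
Q(x,y)=\prod_{r=1}^R\sum_{j=1}^J\bigl(g_{rj}(x)-y_j^2\bigr)^2
\]
projects onto $S$, and it is compact because $S$ is. After a rational affine change of the variables $y$, it lies in $\Omega^{k+J}$. The previous paragraph now gives the required framework.
\end{proof}

\begin{example}[Any number of models, any set of rankings]
Part (b), applied to finite sets of rational numbers, shows that every positive integer is the exact number of models of some plain framework. The models can also form a sphere of any dimension. Next, take any nonempty set of rankings of $a_1,\dots,a_k$, with ties allowed, and represent each ranking by a rational point of $\Omega^k$. By part (a), some plain framework has models that induce precisely these rankings on $a_1,\dots,a_k$.
\end{example}

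\section{Deciding uniqueness is $\forall\R$-complete}
\label{sec:complexity}

The class $\exists\R$ consists of the problems that reduce in polynomial time to the existential theory of the reals, and $\forall\R$ consists of their complements; see \cite{SS17}, which also treats general fixed point problems. The class $\forall\R$ contains coNP. We use the problem ETR-INV, which is $\exists\R$-complete \cite[Theorem 7]{AAM18}. It asks whether a list of equations of the forms $\xi=1$, $\xi+\xi'=\xi''$ and $\xi\xi'=1$ has a solution with all variables in $[\frac12,2]$.

\begin{theorem}\label{thm:complexity}
Fix a rational $\epsilon>0$. For plain frameworks, it is $\forall\R$-complete to decide whether the model is unique, and to decide whether two given arguments satisfy $M(a)>M(b)$ in all models. Deciding whether the number of models is finite is $\forall\R$-hard.
\end{theorem}

\begin{proof}
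The first two properties are expressed by universal sentences of polynomial size. For hardness, take an instance of ETR-INV with variables $\xi_1,\dots,\xi_n$ and equations $e_1=0,\dots,e_m=0$, where $m\ge1$. Substitute $\xi_i=\phi(x_i)$, where $\phi$ is the increasing affine map taking $[\tau/4,3\tau/4]$ onto $[\frac12,2]$. Put $c=\tau/2$ and
\[
Q(x,x')=\bigl((x-c)^2+(x'-c)^2-(\tau/4)^2\bigr)^2 .
\]
The zeros of $Q$ form a circle in $\Omega^2$, which contains $o=(3\tau/4,c)$. Take $\lambda$ from Lemma~\ref{lem:pull}. Introduce pairs $X_i=(x_i,x_i')$ for $0\le i\le n$, and variables $y_0,\dots,y_m$, with the fixed point equations
\begin{gather*}
y_0=c,\qquad y_j=c+\eta\,(y_{j-1}-c+e_j^2)\quad(1\le j\le m),\\
X_i=\frac{X_i+w_io}{1+w_i},\quad\text{where }w_i=\lambda Q(X_i)+(y_m-c)^2\quad(0\le i\le n).
\end{gather*}
For a small rational $\eta>0$ depending only on $\epsilon$, all right sides are gates. Up to renaming variables, they come from a finite list that does not depend on the instance. Hence Proposition~\ref{prop:gates} and Lemma~\ref{lem:copies} give, in polynomial time, a plain framework whose models correspond to the fixed points.

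At a fixed point, $y_m-c=\sum_j\eta^{m-j+1}e_j^2\ge0$. There are two cases.
\begin{itemize}
\item If $y_m>c$, then all $w_i$ are positive, so all $X_i$ equal $o$. There is exactly one such fixed point, since the assignment $\xi_1=\dots=\xi_n=2$ violates every equation.
\item If $y_m=c$, then all $e_j$ vanish and every $X_i$ lies on the circle, so the $\xi_i$ solve the instance. Conversely, each solution of the instance gives infinitely many such fixed points, since $X_0$ may lie anywhere on the circle.
\end{itemize}
If the instance has no solution, there is thus exactly one model, and it has $y_m>y_0$. Otherwise there are infinitely many models with $y_m=y_0$. This proves all three hardness claims.
\end{proof}

\section{Discussion}
\label{sec:discussion}

A platform cannot in general list the models of a debate, even one with seven arguments. Infinite sets of models do require special supports. Indeed, \eqref{eq:model} expresses the supports as a smooth function of the model, so by Sard's theorem almost every vector of supports on a given graph has finitely many models. The ring shows that the exceptions include the most ordinary situation, in which each argument has just one positive vote.

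Amgoud et al.\ \cite{ABC17} restore uniqueness by dividing all supports by the number of arguments, and they observe that unrelated arguments can then change a ranking. Dividing by a fixed constant would avoid this side effect, and on plain rings it works as soon as the supports are at most $3/4$. On general graphs it removes none of the behaviour described here. Division by a rational constant greater than $1$ merely replaces $\epsilon$, on plain frameworks, by a larger rational number, and Theorems~\ref{thm:univ} and~\ref{thm:complexity} still apply. Our results also hold for the fixed points of DF-QuAD \cite{RTAB16} on graphs with attacks only and common base score $\tau$, since its equations then coincide with \eqref{eq:model}.

Two questions remain open. The frameworks of Section~\ref{sec:univ} use one-way attacks, and we do not know which sets occur when all attacks are reciprocal. Also, by \cite{ABC17} and Theorem~\ref{thm:ring}, the least number of arguments that allows infinitely many models lies between four and seven; we have not determined it.

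\begin{thebibliography}{DDLW15}

\bibitem[AAM18]{AAM18} M.~Abrahamsen, A.~Adamaszek, and T.~Miltzow. The art gallery problem is $\exists\R$-complete. In \emph{Proc.\ STOC}, 2018. Full version: arXiv:1704.06969.

\bibitem[ABC$^+$17]{ABC17} L.~Amgoud, E.~Bonzon, M.~Correia, J.~Cruz, J.~Delobelle, S.~Konieczny, J.~Leite, A.~Martin, N.~Maudet, and S.~Vesic. A note on the uniqueness of models in social abstract argumentation. arXiv:1705.03381, 2017.

\bibitem[AGL$^+$26]{AGL26} G.~Alfano, S.~Greco, L.~La~Cava, F.~Parisi, and I.~Trubitsyna. Ratio-sensitive gradual semantics for quantitative bipolar argumentation frameworks. arXiv:2605.02551, 2026.

\bibitem[BC98]{BC98} F.~Beukers and R.~Cushman. Zeeman's monotonicity conjecture. \emph{Journal of Differential Equations}, 143, 1998.

\bibitem[BCR98]{BCR98} J.~Bochnak, M.~Coste, and M.-F.~Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem[BDKM16]{BDKM16} E.~Bonzon, J.~Delobelle, S.~Konieczny, and N.~Maudet. A comparative study of ranking-based semantics for abstract argumentation. In \emph{Proc.\ AAAI}, 2016.

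\bibitem[Dat03]{Dat03} R.~S.~Datta. Universality of Nash equilibria. \emph{Mathematics of Operations Research}, 28, 2003.

\bibitem[DDLW15]{DDLW15} P.~E.~Dunne, W.~Dvo\v{r}\'ak, T.~Linsbichler, and S.~Woltran. Characteristics of multiple viewpoints in abstract argumentation. \emph{Artificial Intelligence}, 228, 2015.

\bibitem[Dui10]{Dui10} J.~J.~Duistermaat. \emph{Discrete Integrable Systems: QRT Maps and Elliptic Surfaces}. Springer, 2010.

\bibitem[Gab12]{Gab12} D.~M.~Gabbay. Equational approach to argumentation networks. \emph{Argument \& Computation}, 3, 2012.

\bibitem[GMX10]{GMX10} A.~Gasull, V.~Ma\~nosa, and X.~Xarles. Rational periodic sequences for the Lyness recurrence. arXiv:1004.5511, 2010.

\bibitem[Hon07]{Hon07} A.~N.~W.~Hone. Sigma function solution of the initial value problem for Somos 5 sequences. \emph{Transactions of the AMS}, 359, 2007.

\bibitem[Lev16]{Lev16} Y.~J.~Levy. Projections and functions of Nash equilibria. \emph{International Journal of Game Theory}, 45, 2016.

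\bibitem[LM11]{LM11} J.~Leite and J.~Martins. Social abstract argumentation. In \emph{Proc.\ IJCAI}, 2011.

\bibitem[MP05]{MP05} E.~Mossel and Y.~Peres. New coins from old: computing with unknown bias. \emph{Combinatorica}, 25, 2005.

\bibitem[Pot19]{Pot19} N.~Potyka. Extending modular semantics for bipolar weighted argumentation. In \emph{Proc.\ AAMAS}, 2019.

\bibitem[RTAB16]{RTAB16} A.~Rago, F.~Toni, M.~Aurisicchio, and P.~Baroni. Discontinuity-free decision support with quantitative argumentation debates. In \emph{Proc.\ KR}, 2016.

\bibitem[SS17]{SS17} M.~Schaefer and D.~\v{S}tefankovi\v{c}. Fixed points, Nash equilibria, and the existential theory of the reals. \emph{Theory of Computing Systems}, 60, 2017.

\bibitem[VV16]{VV16} G.~Vigeral and Y.~Viossat. Semi-algebraic sets and equilibria of binary games. arXiv:1601.01895, 2016.

\bibitem[WW27]{WW27} E.~T.~Whittaker and G.~N.~Watson. \emph{A Course of Modern Analysis}. Cambridge University Press, 4th edition, 1927.

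\bibitem[Zee96]{Zee96} E.~C.~Zeeman. Geometric unfolding of a difference equation. Manuscript, Hertford College, Oxford, 1996.

\end{thebibliography}

\end{document}
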